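# Inference for Nonparanormal Partial Correlation under Near Collinearity

Claude

*Autonomous unpublished manuscript*

**Summary:** Limit theorems for partial correlations in the high-dimensional nonparanormal model assume that the latent precision matrix has bounded eigenvalues. We study how far this assumption can be relaxed. Suppose that the matrix has at most $s$ nonzero entries per column and largest eigenvalue at most $K$. Given $s$, we construct a rank-based estimator that has the Gaussian oracle expansion, simultaneously for all pairs of variables, whenever $K\{s\log(np)\}^{30}\le n^2$. The construction uses exhaustive search. Conversely, if $K/(n^2\log n)\to\infty$, no test has uniform power against partial correlations of order $n^{-1/2}$, even for $s=3$. The critical exponent of $K$ is therefore 2 when $s\ge3$ and $s\log p=n^{o(1)}$. We also show that the lasso estimator of Hu and Qiu, with suitably scaled penalties, has the oracle expansion if $sK\log(np)=o(n^{1/2})$, and that this range of $K$ is sharp for it in dimension four. Neither upper bound restricts the smallest eigenvalue of the precision matrix or requires $p$ to be polynomial in $n$.

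**Key words:** cross-fitting; high dimensionality; nonparanormal model; partial correlation; variance inflation.

## 1. Introduction

Partial correlations separate direct associations from those carried by other variables. The distinction matters most when variables are strongly related, as with neighboring brain regions or co-regulated genes. A variable may then be almost determined by the others, and the precision matrix has large eigenvalues.

For Gaussian data, Liu (2013) and Ren et al. (2015) developed inference for sparse precision matrices from regression residuals. Misra et al. (2020) and Kelner et al. (2020) showed that Gaussian graphs can be learned without condition number bounds. The situation is different in the nonparanormal (NPN) model of Liu et al. (2009), where the variables are Gaussian only after unknown monotone transformations. The error from estimating these transformations does not shrink with the residual variance, and it can be much larger than the residuals themselves.

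Hu and Qiu (2023) proposed regularized rank-based nodewise regression (RRNR) for this model. Their Theorem 1 gives a uniform expansion and asymptotic normality for the pairs with zero partial correlation. It assumes eigenvalues bounded away from zero and infinity, $p\le n^\xi$, and $ss_1^2=o\{n^{1/2-2\delta_0}(\log p)^{-2}\}$, where $s$ is the column sparsity and $s_1$ the matrix $\ell_1$ norm of the precision matrix. Procedures based on Kendall's tau reach $s\log p=o(n^{1/2})$ (Gu et al., 2015; Barber and Kolar, 2018). The latter paper covers the larger transelliptical model and assumes a bounded condition number. The linear-regression test of Chang et al. (2026) assumes a covariance eigenvalue bounded away from zero. Zhao (2026) obtained a sharp oracle approximation for the normal-score correlation matrix and deduced estimation rates for its inverse under restricted eigenvalue conditions.

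In this paper the largest eigenvalue of the precision matrix, bounded by $K$, may diverge, and the smallest is unrestricted. We first extend the theorem of Hu and Qiu to all pairs under $sK\log(np)=o(n^{1/2})$, with penalties proportional to the residual standard deviations. We show that RRNR can fail for larger $K$. Our main result is that this barrier is not intrinsic. A different estimator, which needs a bound on $s$ and an exhaustive search, has the same expansion for $K$ up to $n^2$ divided by a power of $s\log(np)$. A lower bound shows that the exponent 2 cannot be raised.

Section 2 sets up the model and Section 3 describes the estimators. Section 4 states the results, and Section 5 discusses their limits. The Supporting Information at the end contains the proofs.

## 2. Preliminary and Model

Write $|\cdot|_q$ for the vector $\ell_q$ norm and $A_l$ for column $l$ of a matrix $A$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $L=\log(np)$. The letter $C$ denotes absolute constants that may change from line to line.

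We observe an $n\times p$ matrix $Z$ with independent rows. For unknown strictly increasing functions $H=(h_1,\dots,h_p)$, the latent matrix $X=(h_j(Z_{ij}))$ has $N(0,\Sigma)$ rows, where $\Sigma$ is a nonsingular correlation matrix. Thus $Z$ and $X$ have the same column ranks. With $\Omega=(\omega_{jk})=\Sigma^{-1}$, the targets are
$$\rho_{jk}=-\omega_{jk}(\omega_{jj}\omega_{kk})^{-1/2},\qquad j\ne k .$$

We use two kinds of residuals. Put $\sigma_j=\omega_{jj}^{-1/2}$ and $\beta_j=-\Omega_j/\omega_{jj}$. The standardized nodewise residual $\eta_j=-X\beta_j/\sigma_j$ is $N(0,I_n)$ and independent of $(X_l)_{l\ne j}$.

For a given pair $(j,k)$, let $\xi_j$ and $\xi_k$ be the standardized population residuals of $X_j$ and $X_k$ on the other $p-2$ columns. They are independent of those columns and have correlation $\rho=\rho_{jk}$ in each row. Moreover, $\xi_j-\rho\xi_k=(1-\rho^2)^{1/2}\eta_j$. Define
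$$\Psi_{jk}=\xi_j^{\rm T}\xi_k-\frac\rho2(|\xi_j|_2^2+|\xi_k|_2^2)=\eta_j^{\rm T}\eta_k+\frac\rho2(|\eta_j|_2^2+|\eta_k|_2^2).\tag{2.1}$$
Then $\Psi_{jk}/n$ is the leading error of an oracle that observes $\xi_j,\xi_k$ and computes their sample correlation. We assess an estimator by
$$\operatorname{Rem}(\widehat\rho)=\max_{j\ne k}|\widehat\rho_{jk}-\rho_{jk}-\Psi_{jk}/n|,$$
and say that it has the *oracle expansion* if $\operatorname{Rem}(\widehat\rho)=o_p(n^{-1/2})$.

## 3. Method

### 3.1 RRNR procedure

We recall the estimator of Hu and Qiu (2023). In each column, replace rank $r<n$ by $\Phi^{-1}(r/n)$ and rank $n$ by $\Phi^{-1}(1-n^{-2})$. Center the columns and call the result $\widehat X$. Let
$$\widehat\beta_j\in\mathop{\arg\min}_{b:\,b_j=-1}\Big\{n^{-1}|\widehat Xb|_2^2+\lambda_j\sum_{l\ne j}|b_l|\Big\},\qquad\widehat\epsilon_j=-\widehat X\widehat\beta_j .$$
The RRNR estimator is
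$$\widehat\rho_{jk}=\frac{\widehat\epsilon_j^{\rm T}\widehat\epsilon_k+\widehat\beta_{jk}|\widehat\epsilon_k|_2^2+\widehat\beta_{kj}|\widehat\epsilon_j|_2^2}{|\widehat\epsilon_j|_2|\widehat\epsilon_k|_2}.\tag{3.1}$$

### 3.2 Projected cross-fitted procedure

The score errors of a common neighbor enter both residuals in (3.1), and their product creates a bias. We therefore estimate the transformations twice, on independent samples. To control the resulting variance, we use the fact that a score error is nearly constant over observations with nearby ranks. A projection of rank $o(n)$ then removes most of it. We call the method *projected cross-fitted rank regression* (PCRR).

Let $s$ be a given bound on the column sparsity of $\Omega$, and let $n=4N$. Put
$$\Lambda=sL,\qquad\tau=\Lambda^{14}/N,\qquad D=\lfloor N\Lambda^{-10}\rfloor,\qquad\mathcal G=\tau\mathbb Z\cap[2-T,T-2],$$
where $T>0$ solves $\phi(T)=\Lambda^{-12}$. Split the rows into four folds of size $N$: a main fold $I_0$, reference folds $I_1,I_2$, and a pilot fold $I_3$. For $a=1,2,3$, define
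$$g_l^{(a)}(x)=\Phi^{-1}\Big(\frac{1+\#\{r\in I_a:X_{rl}\le x\}}{N+2}\Big),\qquad G^{(a)}_{il}=g_l^{(a)}(X_{il}),\quad i\in I_0 .$$
The matrices $G^{(a)}$ depend only on ranks.

A *labeling* assigns values $y_i\in\mathcal G$ to some of the rows of $I_0$. Its *space* consists of the vectors in $\mathbb R^{I_0}$ whose entries agree on rows with the same label. Entries in unlabeled rows are free. Fix a pair $(j,k)$, and call a set $S$ of variables *eligible* if $|S|\le2s$ and $j,k\notin S$.

*Step 1: label the regressors.* For each variable $l$ and each row with $|G_{il}^{(3)}|\le T-2$, take as label the point of $\mathcal G$ nearest to $G_{il}^{(3)}$. Let $V_l$ be the space of this labeling.

*Step 2: label the response.* Labeling variable $j$ by its own values would make the projection depend on its residual. We predict its labels instead.

A *candidate* $\nu=(S,\Gamma,w)$ consists of an eligible set $S$, a nonsingular correlation matrix $\Gamma$ on $S\cup\{j\}$ with entries in $n^{-5}\mathbb Z$, and a width $w\in\{\tau,2\tau,\dots\}$ with $w\le1/5$. Let $\mathcal F_S$ record the ranks of variable $j$ within $I_3$, and the ranks of each variable of $S$ within $I_0\cup I_3$. Let $\mathbb P_\Gamma$ denote probability under independent $N(0,\Gamma)$ rows. Row $i$ receives the smallest $y\in\mathcal G$ such that
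$$\mathbb P_\Gamma\big(|G^{(3)}_{ij}-y|>w\mid\mathcal F_S\big)\le(np)^{-10},\tag{3.2}$$
and is unlabeled if there is none. Let $V_\nu$ be the resulting space.

The candidate is *admissible* if at most $D/2$ rows are unlabeled and $|G_{ij}^{(3)}-y_i|\le w$ in every labeled row. We add a trivial candidate, always admissible, with $w=1$ and $V_\nu=\{0\}$. Choose an admissible candidate $\widehat\nu$ of smallest width, and call this width $\widehat w$.

*Step 3: regress.* For each eligible $S$, form $V_{\widehat\nu}+\sum_{l\in S}V_l$. If its dimension is below $D$, add coordinate vectors in a fixed order until the dimension is $D$. Let $M_S$ project onto the orthogonal complement. Choose $(\widehat S_j,\widehat b_j)$ to minimize
$$\mathcal Q(S,b)=(G^{(1)}b)^{\rm T}M_SG^{(2)}b+\Lambda^{28}N^{-3/2}|b|_2^2\tag{3.3}$$
over eligible $S$ and vectors $b$ supported on $S\cup\{j\}$ with $j$th entry 1.

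*Step 4: correlate.* Repeat Steps 2 and 3 with $j$ and $k$ exchanged. Let $M$ project onto the orthogonal complement of the sum of the two spaces selected in Step 3. For $l,m\in\{j,k\}$, compute
$$\tfrac12\big\{(G^{(1)}\widehat b_l)^{\rm T}MG^{(2)}\widehat b_m+(G^{(2)}\widehat b_l)^{\rm T}MG^{(1)}\widehat b_m\big\}.\tag{3.4}$$
Let $B_{lm}$ be the sum of (3.4) over the four cyclic rotations of the folds. The PCRR estimator is
$$\widetilde\rho_{jk}=B_{jk}(B_{jj}B_{kk})^{-1/2}.$$
Ties are broken by a fixed rule. If a minimum is not attained, or if $B_{jj}$ or $B_{kk}$ is not positive, set $\widetilde\rho_{jk}=0$. The procedure does not use $K$.

### 3.3 Connections to the existing methods

Regressing a pair on the remaining variables follows Ren et al. (2015) and Barber and Kolar (2018). Using independent samples for the two factors of a product is the double cross-fitting of Newey and Robins (2018). Exhaustive search was used to avoid eigenvalue conditions by Misra et al. (2020).

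The additional difficulty here is that the standardized score errors are of order $(K/n)^{1/2}$ per observation, which may diverge. Steps 1 and 2 address this. Their analysis combines sample compression (Littlestone and Warmuth, 1986) with the log-concavity of the latent data given ranks.

Our analysis of RRNR uses the columnwise coupling of Zhao (2026, Lemma 3.1), and treats cross terms by conditioning as that paper does.

## 4. Theory

We impose two conditions, in which $s$ and $K$ may depend on $n$.

CONDITION 1: Each column of $\Omega$ has at most $s$ nonzero entries.

CONDITION 2: $\lambda_{\max}(\Omega)\le K$.

Under Condition 1, $1\le\max_j\omega_{jj}\le\lambda_{\max}(\Omega)\le s\max_j\omega_{jj}$. Up to a factor $s$, Condition 2 is thus a bound on the variance inflation factors $\omega_{jj}$.

THEOREM 1: *There are absolute constants $A_0\ge1$ and $c_0,C>0$ with the following property. Assume Conditions 1 and 2, and let*
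$$A_0\sigma_j(L/n)^{1/2}\le\lambda_j\le A\sigma_j(L/n)^{1/2}\quad\text{for all }j .$$
*If $A^2sKL\le c_0n$, then with probability at least $1-C/(np)$ the RRNR estimator satisfies*
$$\operatorname{Rem}(\widehat\rho)\le CA^2sKL/n .$$

For bounded $K$, the common penalty $A_0(L/n)^{1/2}$ is allowed, and the oracle expansion holds when $s\log(np)=o(n^{1/2})$. Hu and Qiu (2023) take penalties of order $|\beta_j|_1(\log p)n^{-1/2+\delta}$. Under their other assumptions, inserting this choice in Theorem 1 recovers their sparsity condition with $\delta_0=\delta$.

The factor $KL$ in the remainder is attained.

PROPOSITION 1: *Let $p=4$. Let $X_1,X_2,\eta_3,\eta_4$ be independent $N(0,I_n)$ vectors, and put*
$$X_j=\{(1-\delta^2)/2\}^{1/2}(X_1+X_2)+\delta\eta_j,\qquad j=3,4,$$
*so that $\rho_{34}=0$ and $\lambda_{\max}(\Omega)\asymp\delta^{-2}$. Take the penalties of Theorem 1 with $A$ fixed. If $n^{1/2}\ll L\delta^{-2}\ll n$, then $\mathbb P\{\widehat\rho_{34}\ge L/(4n\delta^2)\}\to1$. In particular, $n^{1/2}\widehat\rho_{34}\to\infty$ in probability.*

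The RRNR test can therefore reject a true null hypothesis with probability tending to one when $K\asymp n^{1/2}$. Our main theorem goes well past this point.

THEOREM 2: *Assume Conditions 1 and 2. Let $n$ be a multiple of four that exceeds an absolute constant, and suppose that*
$$K(sL)^{30}\le n^2.\tag{4.1}$$
*Then, for every $H$, with probability at least $1-C/(np)$ the PCRR estimator satisfies*
$$\operatorname{Rem}(\widetilde\rho)\le Cn^{-1/2}(sL)^{-2}.$$

COROLLARY 1: *Under the conditions of Theorem 2, for each fixed $c>0$,*
$$n^{1/2}(\widetilde\rho_{jk}-\rho_{jk})/(1-\rho_{jk}^2)\to N(0,1)$$
*in distribution, uniformly over pairs with $|\rho_{jk}|\le1-c$. For fixed $\alpha\in(0,1)$, rejecting $\rho_{jk}=0$ when $n^{1/2}|\widetilde\rho_{jk}|>\Phi^{-1}\{1-\alpha/(p^2-p)\}$ has family-wise error rate at most $\alpha+o(1)$. Under the conditions of Theorem 1, the first conclusion holds for RRNR if $A^2sKL=o(n^{1/2})$, and the second if $A^2sKL^{3/2}=o(n^{1/2})$.*

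The variance $(1-\rho_{jk}^2)^2$ is the information bound in the Gaussian model with unknown covariance. Thus the unknown margins cost nothing to first order, as Klaassen and Wellner (1997) showed for a fixed bivariate distribution. The last theorem shows where this ends.

THEOREM 3: *Let $n\ge2$, $p\ge3$, $K\ge6$ and $0<\rho\le2^{-1/2}$. There are correlation matrices $\Sigma_0$ and $\Sigma_1$ that satisfy Conditions 1 and 2 with $s=3$, and have $\rho_{12}=0$ and $\rho_{12}=\rho$ respectively, such that every test $\varphi(Z)\in[0,1]$ obeys*
$$\inf_H\big(\mathbb E_{\Sigma_1,H}\varphi-\mathbb E_{\Sigma_0,H}\varphi\big)\le C\rho n\Big(\frac{\log n}K\Big)^{1/4}+4n^{-3}.$$

The test need not be based on ranks. If $K/(n^2\log n)\to\infty$, the bound tends to zero at $\rho=hn^{-1/2}$ for every fixed $h$, so no estimator is uniformly root-$n$ consistent. Consequently, when $K=n^\kappa$, $\min(s,p)\ge3$ and $s\log p=n^{o(1)}$, the oracle expansion is uniformly attainable for $\kappa<2$ and unattainable for $\kappa>2$.

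## 5. Discussion

For very sparse graphs, oracle inference is possible with variance inflation up to nearly $n^2$, whereas RRNR stops near $n^{1/2}$. The larger threshold has a simple meaning. It is reached when a residual standard deviation equals $1/n$, the typical distance between adjacent observations.

PCRR shows what is statistically attainable. Its search is polynomial in $n$ and $p$ only for fixed $s$, and we make no claim about its performance at moderate sample sizes. The exponent 30 in (4.1) is not optimized, so Theorem 1 is the stronger result when $K$ is small and $s$ is large. We leave open the optimal joint condition on $s$ and $K$, a fast algorithm for the range of Theorem 2, and sharp false discovery rate control in that range.

## Supporting Information

Call an event *likely* if it fails with probability at most $C(np)^{-20}$. Write $Q=\Phi^{-1}$, and recall that $Q'(u)\le C/\min(u,1-u)$. By Bernstein's inequality, it is likely that $\max_{j\ne k}|\Psi_{jk}|\le C\sqrt{nL}$.

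Both upper bounds end with the same calculation. For $a,b>0$,
$$\frac c{\sqrt{ab}}-\rho=\frac{c-\rho(a+b)/2+\rho(\sqrt a-\sqrt b)^2/2}{\sqrt{ab}} .$$
Hence $c/\sqrt{ab}=\rho+\Psi/n+O(R/n)$, provided that $a,b\ge n/2$ and
$$c-\tfrac\rho2(a+b)=\Psi+O(R),\qquad(a-b)^2+|\Psi|(|a-n|+|b-n|)=O(nR).\tag{S.1}$$

### A. Proof of Theorem 1

Put $E=\widehat X-X$. Let $\iota_l$ be the coordinate vector of the row where $X_l$ is largest.

LEMMA 1: *It is likely that $\max_l|E_l|_2\le C\sqrt L$. For each $l$,*
$$\big|E_l-(2-\sqrt2)(\log n)^{1/2}\iota_l\big|_2=o_p\{(\log n)^{1/2}\}.$$

*Proof.* Let $a_r=Q(r/n)$ for $r<n$, and let $a_n=a_{n-1}$. The bound on $Q'$ gives
$$\sum_r\int_{(r-1)/n}^{r/n}\{Q(u)-a_r\}^2du\le C/n .$$
Bobkov and Ledoux (2019) show that the empirical measure of $n$ independent standard normals has expected squared 2-Wasserstein distance at most $C\log\log n/n$ from $N(0,1)$. By the triangle inequality, the Euclidean distance between the sorted column $X_l$ and $(a_r)$ has mean square $O(\log\log n)$. This distance is 1-Lipschitz in $X_l$, so by Gaussian concentration it is likely to be at most $C\sqrt L$ for all $l$.

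The actual top score exceeds $a_n$ by $\{2-\sqrt2+o(1)\}(\log n)^{1/2}$. Centering moves a column by $o(1)$ in Euclidean norm. ∎

Put $R=A^2sKL$. Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn}$,
$$n^{-1/2}|Xu|_2\ge\tfrac14|\Sigma^{1/2}u|_2-9(\log p/n)^{1/2}|u|_1\quad\text{for all }u .$$
Together with Lemma 1, it is therefore likely that
$$\sqrt n\,|\Sigma^{1/2}u|_2\le C(|\widehat Xu|_2+\sqrt L|u|_1)\quad\text{for all }u.\tag{S.2}$$
For $l\ne j$, the vectors $\widehat X_l$ and $E_l$ are independent of $\eta_j$. Also $\mathbb E\,\eta_j^{\rm T}X_j=n\sigma_j$. By Gaussian tails, Bernstein's inequality and Lemma 1, it is likely that, for all $l\ne j$,
$$|\eta_j^{\rm T}E_l|\le CL,\qquad|\eta_j^{\rm T}\widehat X_l|+|\eta_j^{\rm T}\widehat X_j-n\sigma_j|+\big||\eta_j|_2^2-n\big|\le C\sqrt{nL}.\tag{S.3}$$
We work on these events.

*Lasso error.* Let $u_j=(\widehat\beta_j-\beta_j)/\sigma_j$ and $e_j=-E\beta_j/\sigma_j$. Then $u_{jj}=0$ and
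$$\widehat\eta_j:=\widehat\epsilon_j/\sigma_j=\eta_j+e_j-\widehat Xu_j .$$
Since $\beta_j^{\rm T}\Sigma\beta_j=\sigma_j^2$, we have $|\beta_j|_1\le\sqrt{sK}\sigma_j$, and so $|e_j|_2^2\le CR$.

Put $\mu=n\lambda_j/\sigma_j$, and let $S$ be the support of $\beta_j$. Compare the objective at $\widehat\beta_j$ and at $\beta_j$. For $A_0$ large, (S.3) and then (S.2) give
$$\tfrac12|\widehat Xu_j|_2^2+\tfrac\mu2|u_j|_1\le2|e_j|_2^2+2\mu|u_{j,S}|_1\le CR+C\sqrt R\,(|\widehat Xu_j|_2+\sqrt L|u_j|_1).$$
For $c_0$ small, the last two terms can be absorbed. Using (S.2) once more, we obtain
$$|\widehat Xu_j|_2^2+\sqrt{nL}\,|u_j|_1\le CR,\qquad\sigma_k|u_{jk}|\le|\Sigma^{1/2}u_j|_2\le C\sqrt{R/n}.\tag{S.4}$$

*Expansion.* Put $\kappa_j=\eta_j^{\rm T}E_j/\sigma_j$, so that $\sigma_j|\kappa_j|\le C\sqrt{nL}$. Note that $\beta_{jk}\sigma_k/\sigma_j=\rho$. By (S.3) and (S.4),
$$a:=|\widehat\eta_j|_2^2=|\eta_j|_2^2+2\kappa_j+O(R),\qquad b:=|\widehat\eta_k|_2^2=|\eta_k|_2^2+2\kappa_k+O(R),$$
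$$\widehat\eta_j^{\rm T}\widehat\eta_k=\eta_j^{\rm T}\eta_k-\rho(\kappa_j+\kappa_k)-n\sigma_ku_{jk}-n\sigma_ju_{kj}+O(R).$$
The numerator of (3.1), divided by $\sigma_j\sigma_k$, is
$$c=\widehat\eta_j^{\rm T}\widehat\eta_k+(\rho+\sigma_ku_{jk})b+(\rho+\sigma_ju_{kj})a .$$
We have $|\sigma_ku_{jk}(b-n)|\le C|u_{jk}|(\sqrt{nL}+\sigma_kR)\le CR$, and likewise with $j$ and $k$ exchanged. Hence the terms $\kappa_j$ and $\kappa_k$ cancel in
$$c-\tfrac\rho2(a+b)=\eta_j^{\rm T}\eta_k-\rho(\kappa_j+\kappa_k)+\tfrac\rho2(a+b)+O(R)=\Psi_{jk}+O(R).$$
Since $\sigma_j,\sigma_k\ge K^{-1/2}$, both $a$ and $b$ equal $n+O(\sqrt{nR})$. Thus (S.1) holds. ∎

### B. Proof of Proposition 1

We keep the notation of Part A, where now $R\asymp L/\delta^2$ and $\sigma_3=\sigma_4=\delta$. For $j=3,4$,
$$\delta e_j=E_j-\{(1-\delta^2)/2\}^{1/2}(E_1+E_2).$$
Two columns with correlation at most $2^{-1/2}$ have their maxima in different rows with probability tending to one. Indeed, each maximum is $\{1+o_p(1)\}\sqrt{2\log n}$, while the maximum of their sum is at most $\{(2+\sqrt2)^{1/2}+o_p(1)\}\sqrt{2\log n}$. Lemma 1 therefore gives
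$$e_3^{\rm T}e_4\ge\{(2-\sqrt2)^2+o_p(1)\}L/\delta^2.\tag{S.5}$$
It also gives $v^{\rm T}E_l=o_p(\sqrt{nL})$ and $v^{\rm T}e_j=o_p(\sqrt{nR})$ when $v$ is $\eta_3$, $\eta_4$ or a column of $\widehat X$, since these vectors have entries $O_p(\sqrt L)$ and norm $O_p(\sqrt n)$.

Write $Xu_3=W+\delta u_{34}\eta_4$, with $W$ in the span of $X_1$ and $X_2$. By (S.4), $|Eu_3|_2=o_p(\sqrt R)$ and $\delta u_{34}=O_p(\sqrt{R/n})$. The lasso optimality conditions give $|\widehat X_l^{\rm T}\widehat\eta_3|\le A\sqrt{nL}$ for $l=1,2$. As $L=o(R)$, it follows that $X_l^{\rm T}W=o_p(\sqrt{nR})$ for $l=1,2$. Hence $|W|_2=o_p(\sqrt R)$.

Now $\widehat\eta_3-\eta_3=e_3-\delta u_{34}\eta_4-W-Eu_3$. The vector $\eta_4$ is independent of $(e_3,X_1,X_2)$, and $\eta_4^{\rm T}Eu_3=o_p(R)$ by (S.4). Therefore
$$\eta_4^{\rm T}(\widehat\eta_3-\eta_3)=-\delta u_{34}|\eta_4|_2^2+o_p(R).$$
The same statements hold with 3 and 4 exchanged. They also give
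$$(\widehat\eta_3-\eta_3)^{\rm T}(\widehat\eta_4-\eta_4)=e_3^{\rm T}e_4+o_p(R),\qquad|\widehat\eta_j|_2^2=|\eta_j|_2^2+o_p(\sqrt{nR}).$$
Since $\eta_3^{\rm T}\eta_4=O_p(\sqrt n)=o_p(R)$, substitution in (3.1) yields $n\widehat\rho_{34}=e_3^{\rm T}e_4+o_p(R)$. Apply (S.5) and $(2-\sqrt2)^2>1/4$. ∎

### C. Proof of Theorem 2

By (4.1), $\Lambda^{15}\sqrt K\le4N$, and so $\tau\le4/(\Lambda\sqrt K)$. In this part, $x\lesssim y$ means $x\le Ce^{CT}y$. Since $T\le(24\log\Lambda)^{1/2}$ and $\Lambda\ge\log n$, the hidden factor is $\Lambda^{o(1)}$. In particular, $\phi(x)\lesssim\phi(y)$ whenever $|x|\le T+C$ and $|x-y|\le C$.

Fix a pair $(j,k)$ and a rotation of the folds. Write the pairwise regression of variable $j$ as $Xb^*=\delta\xi_j$, where $b^*_j=1$ and $b^*_k=0$. The vector $b^*$ is a combination of $\Omega_j$ and $\Omega_k$, so it is supported on $S_*\cup\{j\}$ for an eligible set with $|S_*|\le2s-2$. Condition 2 gives
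$$\delta\ge K^{-1/2},\qquad|b^*|_2\le\sqrt K\,\delta .$$

#### C.1 Increments of the score error

Let $P$ be the standard normal law, and let $P_N$ be the empirical law of one variable in one fold. Call the data *regular* if $\max_{i,l}|X_{il}|\le C\sqrt L$ and, for every fold, variable and interval $J$,
$$|P_N(J)-P(J)|\le C\{P(J)L/N\}^{1/2}+CL/N.\tag{S.6}$$
Regularity is likely. To see this, apply Bernstein's inequality to the intervals with endpoints $Q(r/N)$, and bracket all other intervals by these.

For a score function $g=g_l^{(a)}$, put
$$q(x)=g(x)-x,\qquad\vartheta(x)=[L/\{N\phi(x)\}]^{1/2}.$$
On $[-T,T]$ we have $\vartheta\le(\tau/\Lambda)^{1/2}\le2/\Lambda$.

LEMMA 2: *Let the data be regular, and let $x,y\in[-T,T]$. Then $|q(x)|\lesssim\Lambda^{-1}$ and*
$$|x-y|\le2|g(x)-g(y)|+\tau,\qquad|g(x)-g(y)|\le2|x-y|+\tau.\tag{S.7}$$
*If $|x-y|\le w$ with $\tau\le w\le1$, and $J=(x\wedge y,x\vee y]$, then $|q(x)-q(y)|\lesssim\vartheta(x)\sqrt w$ and*
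$$\Big|q(x)-q(y)-\operatorname{sign}(x-y)\frac{(P_N-P)(J)}{\phi(y)}\Big|\lesssim\vartheta(x)w.\tag{S.8}$$
*Finally,*
$$\sum_{i\in I_0:\,|X_{il}|\le T}\vartheta(X_{il})^2\lesssim L,\qquad\sum_{i\in I_0}q(X_{il})^2\le CL^2.\tag{S.9}$$

*Proof.* Put $\alpha(x)=\Phi\{g(x)\}-\Phi(x)$. Since $\Phi(-|x|)\le C\phi(x)$, (S.6) gives $|\alpha(x)|\le C\phi(x)\vartheta(x)$. For $|x-y|\le w$, it also gives $|\alpha(x)-\alpha(y)|\lesssim\phi(x)\vartheta(x)\sqrt w$.

As $\vartheta\le2/\Lambda$, all arguments of $Q$ below lie in $\Phi([x-2,x+2])$. There $Q'\lesssim1/\phi(x)$ and $|Q''|\lesssim1/\phi(x)^2$. In particular, $|q(x)|\lesssim\vartheta(x)$. With $u=\Phi(x)$ and $v=\Phi(y)$,
$$q(x)-q(y)=\big[Q\{u+\alpha(x)\}-Q(u)-Q\{v+\alpha(x)\}+Q(v)\big]+\big[Q\{v+\alpha(x)\}-Q\{v+\alpha(y)\}\big].$$
The first bracket has size $\lesssim\vartheta(x)w$. The second equals $\{\alpha(x)-\alpha(y)\}/\phi(y)$, up to an error $\lesssim\vartheta(x)^2\sqrt w\le\vartheta(x)w$. Replacing the normalization $N+2$ by $N$ costs $\lesssim w/N$. This proves (S.8) and the bound before it.

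That bound, together with $|q|\lesssim\Lambda^{-1}$ when $|x-y|>1$, gives $|q(x)-q(y)|\le\frac12\max(|x-y|,\tau)$. This implies (S.7).

For the first sum in (S.9), split $[-T,T]$ into intervals of length at most one. An interval containing $x$ holds $\lesssim N\phi(x)$ rows. For the second sum, let $u_i=\Phi(-|X_{il}|)$. There are $O(L)$ rows with $u_i\le C_1L/N$, and each contributes $O(L)$. For $C_1$ large, every other row has $|\alpha(X_{il})|\le C(u_iL/N)^{1/2}\le u_i/2$, so it contributes at most $CL/(Nu_i)$. Each dyadic range of $u_i$ then contributes $O(L)$, and there are $O(L)$ ranges. ∎

We record two consequences for regular data. First, by monotonicity, a row left unlabeled in Step 1 has $|X_{il}|>T-3$. Thus $\dim V_l\lesssim N\Lambda^{-12}$. For admissible candidates, the space in Step 3 therefore has dimension exactly $D$.

Second, for $y\in\mathcal G$, let $z_l(y)$ be the smallest pilot value of variable $l$ whose pilot score is at least $y$. It is an order statistic of nonrandom rank. Consecutive scores in $[-T,T]$ differ by at most $\Lambda^{12}/N$, so
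$$|g_l^{(3)}\{z_l(y)\}-y|\le\tau,\qquad|z_l(y)|\le T-1.\tag{S.10}$$

#### C.2 The error left after projection

Consider a labeling of variable $l$ from Step 1 or Step 2, with width $w$. In Step 1 we set $w=\tau$. For $a=1,2$, define $\Delta^{(a)}\in\mathbb R^{I_0}$ by
$$\Delta_i^{(a)}=q_l^{(a)}(X_{il})-q_l^{(a)}\{z_l(y_i)\}$$
in labeled rows, and by zero elsewhere. For the trivial candidate, put $\Delta^{(a)}=G_l^{(a)}-X_l$. Here and in C.4, latent columns and residuals are restricted to $I_0$. In every case,
$$G_l^{(a)}-X_l-\Delta^{(a)}\ \text{ belongs to the space of the labeling.}\tag{S.11}$$

LEMMA 3: *Fix a constant $C_1$, and let $u\in\mathbb R^{I_0}$ be a function of the folds other than $I_a$. Outside an event of probability at most $2\exp(-C_1\Lambda^2)$, the following holds. If the data are regular and the labeling comes from Step 1 or is admissible, then*
$$|\Delta^{(a)}|_2\lesssim\Lambda\sqrt w,\qquad|u^{\rm T}\Delta^{(a)}|\lesssim\Lambda w|u|_2 .$$

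*Proof.* For the trivial candidate, both bounds follow from (S.9). Otherwise put $z_i=z_l(y_i)$. By Lemma 2 and (S.10), labeled rows have $|X_{il}|\le T$ and $|X_{il}-z_i|\le5w\le1$. Lemma 2 gives the first bound. It also shows that $u^{\rm T}\Delta^{(a)}$ differs by $\lesssim w\sqrt L|u|_2$ from $(P_N-P)f$, where $P_N$ refers to fold $a$ and
$$f(x)=\sum_{i\text{ labeled}}\pm\,u_i\,\mathbb I(x\in J_i)/\phi(z_i).$$
Here $J_i$ is the interval between $X_{il}$ and $z_i$.

Condition on the other three folds, which fixes $f$. For $|x|\le T$ we have $N\phi(x)w\ge\Lambda^2$. By (S.6) for the main fold, $x$ lies in $\lesssim N\phi(x)w$ of the intervals. The Cauchy–Schwarz inequality gives
$$f(x)^2\lesssim\frac{Nw}{\phi(x)}\sum_iu_i^2\,\mathbb I(x\in J_i).$$
Hence $Pf^2\lesssim Nw^2|u|_2^2$ and $\sup|f|\lesssim Nw|u|_2/\Lambda$. Bernstein's inequality at level $C_1\Lambda^2$ completes the proof. ∎

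#### C.3 Accuracy of the predicted labels

LEMMA 4: *With probability at least $1-C(np)^{-4}$, we have $\widehat w\le CL^{3/2}\delta$.*

*Proof.* Since $\widehat w\le1$, we may assume that $L^{3/2}\delta$ is below a small constant.

*Change of measure.* Let $U=S_*\cup\{j\}$, and round the entries of $\Sigma_{UU}$ to $n^{-5}\mathbb Z$ to obtain $\Gamma$. The rounding error has Frobenius norm at most $n^{-4}$, and $K\le n^2$. So $\Gamma$ is positive definite, and the eigenvalues $1+\varepsilon_r$ of $\Gamma^{-1}\Sigma_{UU}$ satisfy $\sum_r\varepsilon_r^2\le Cn^{-4}$. The likelihood ratio of the $n$ rows has second moment $\prod_r(1-\varepsilon_r^2)^{-n/2}\le2$ under $\mathbb P_\Gamma$. Thus every event $\mathcal A$ determined by the columns in $U$ satisfies
$$\mathbb P(\mathcal A)\le\{2\mathbb P_\Gamma(\mathcal A)\}^{1/2}.\tag{S.12}$$

We now work under $\mathbb P_\Gamma$, and write $g=g_j^{(3)}$ and $\mathcal F=\mathcal F_{S_*}$. Let $b$, with $b_j=1$, give the residual of variable $j$ on $S_*$ under $\Gamma$. This residual has variance at most $2\delta^2$, and $|b|_1\le C\sqrt{sK}\delta$.

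*A prediction that is accurate for most rows.* Put $h=(sK)^{-1/2}\le\delta$, $m=\lceil C\sqrt L/h\rceil$ and $w_1=C\delta\sqrt L$, with large constants. A *fit* is a family of step functions
$$f_l(x)=h\Big\{\sum_{r=1}^{2m}\mathbb I(x\ge c_{lr})-m\Big\},\qquad l\in U,$$
where each $c_{lr}$ is a pilot value of variable $l$ or $+\infty$. Call it *consistent* if

1. $|\sum_{l\in U}b_lf_l(X_{il})|\le w_1$ for all $i\in I_3$; and
2. $|g(x)-g(x')|\le2|f_j(x)-f_j(x')|+w_1$ for all pilot values $x,x'$ of variable $j$ with scores in $[2-T,T-2]$.

Consistency is determined by the pilot ranks. It is likely that a consistent fit exists. Indeed, take $c_{lr}$ to be the smallest pilot value not below $(r-m)h$. Then $f_l(X_{il})=h\lfloor X_{il}/h\rfloor$ on the pilot fold. Property 1 follows from Gaussian tails and $h|b|_1\le C\delta$, and property 2 follows from (S.7). Choose the first consistent fit in a fixed enumeration, or an arbitrary fit if there is none.

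A fit is specified by at most $4sm\le N/2$ row indices, so there are at most $(N+1)^{4sm}$ specifications. Given the specified rows, the other pilot rows are independent. If the fit violates the inequality in property 1 at a new row with probability above $\varepsilon$, then it satisfies property 1 with probability at most $e^{-\varepsilon N/2}$. By a union bound, it is likely that every consistent fit has violation probability at most
$$CsmL/N\le C\Lambda^{3/2}\sqrt K/N\le C\Lambda^{-13}.$$
By Bernstein's inequality, it is then likely that the chosen fit has only $o(D)$ violations in $I_0$. For regular data, only $o(D)$ rows of $I_0$ have $|G_{ij}^{(3)}|>T-2$.

For $i\in I_0$, let $x_i'$ minimize $|f_j(x')+\sum_{l\in S_*}b_lf_l(X_{il})|$ over the pilot values $x'$ in property 2. Let $y_i'$ be the point of $\mathcal G$ nearest to $g(x_i')$. Then $y_i'$ is $\mathcal F$-measurable.

Suppose that row $i$ is in neither exceptional set. The largest pilot value below $X_{ij}$ has the same values of $f_j$ and $g$ as $X_{ij}$, and it competes in the minimization. Hence $|f_j(x_i')-f_j(X_{ij})|\le2w_1$. Property 2, (S.7) and (S.10) show that
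$$Y_i:=X_{ij}-z_j(y_i')\quad\text{satisfies}\quad|Y_i|\le w_0:=10w_1+5\tau\le C\delta\sqrt L .$$
Let $\mathcal B$ be the event that the data are not regular, or that $|Y_i|>w_0$ in more than $D/8$ rows. We have shown that $\mathbb P_\Gamma(\mathcal B)\le C(np)^{-20}$.

*From most rows to every labeled row.* By Markov's inequality, $\mathbb P_\Gamma(\mathcal B\mid\mathcal F)\le\frac12(np)^{-10}$ outside an event of probability $C(np)^{-10}$. In that case
$$\sum_{i\in I_0}\mathbb P_\Gamma(|Y_i|>w_0\mid\mathcal F)\le D/8+1 .$$
So all but at most $D/2$ rows satisfy $\mathbb P_\Gamma(|Y_i|\le w_0\mid\mathcal F)\ge2/3$.

Given $\mathcal F$, the latent data are Gaussian restricted to a convex cone, so their law is log-concave. Also, $Y_i$ is then a fixed difference of two coordinates. Borell's (1974) lemma states that a log-concave law giving mass at least $2/3$ to a symmetric convex set gives mass at most $2^{-r/2}$ to the complement of its dilation by $r\ge1$. For the rows just described, this yields
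$$\mathbb P_\Gamma(|Y_i|>CLw_0\mid\mathcal F)\le\tfrac12(np)^{-10}.$$
Off $\mathcal B$, the bound $|Y_i|\le CLw_0\le1$ implies $|G_{ij}^{(3)}-y_i'|\le2CLw_0+2\tau$, by (S.7) and (S.10). Round this last bound up to a multiple $w$ of $\tau$. Then $w\le CL^{3/2}\delta\le1/5$, and $y_i'$ satisfies (3.2).

The candidate $(S_*,\Gamma,w)$ therefore labels all but at most $D/2$ rows. By (3.2), the probability that any of its labels errs by more than $w$ is at most $N(np)^{-10}$. So it is admissible with $\mathbb P_\Gamma$-probability at least $1-C(np)^{-9}$. Apply (S.12). ∎

#### C.4 Regression and correlation

Put
$$\zeta=\sqrt N\Lambda^{-5},\qquad\gamma=\Lambda^{5/2},\qquad R=\sqrt N\Lambda^{-2}.$$
Then $\sqrt D\le\zeta$, $\gamma\le2\zeta$ and $\gamma\zeta=R\Lambda^{-1/2}$. Any quantity $\lesssim\gamma\zeta$ is thus $o(R)$.

Let $\Delta_l^{(a)}$ refer to Step 1 for $l\ne j,k$, and to Step 2 for $l=j,k$. For $b$ as in (3.3), put
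$$x=x(b)=\frac{\Lambda^{15}|b|_2}{N\delta},\qquad F^{(a)}=\delta^{-1}\sum_lb_l\Delta_l^{(a)} .$$
The penalty in (3.3) equals $\delta^2Rx^2$, and $x(b^*)\le4$. Let $w_j=\widehat w$, and let $w_l=\tau$ otherwise. Lemma 4 and $K^{1/4}\le2\sqrt N\Lambda^{-15/2}$ give
$$\frac\Lambda\delta\sum_l|b_l|\sqrt{w_l}\le C\zeta(1+x),\qquad\frac\Lambda\delta\sum_l|b_l|w_l\le C\gamma(1+x).\tag{S.13}$$

*Uniform bounds.* There are at most $\exp(C\Lambda^2)$ choices of candidates and eligible sets for $j$ and $k$. For each fixed choice, admissible or not, the projections in Steps 3 and 4 depend only on the pilot fold and on the columns $l\ne j,k$ of the main fold. They are thus independent of $(\xi_j,\xi_k)$ and of the reference folds.

We apply tail bounds at level $C_1\Lambda^2$ to each fixed choice and take a union bound. This covers the choices made from the data. Outside an event of probability $C(np)^{-4}$, the following hold for every projection $M$ that arises from the selected candidates, and also with $j$ and $k$ exchanged.

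(a) We have $|F^{(a)}|_2\lesssim\zeta(1+x)$ and $|u^{\rm T}F^{(a)}|\lesssim\gamma(1+x)|u|_2$. The second bound holds for $u$ in the span of any $4s$ vectors of the forms $MX_l$, $M\xi_j$, $(I-M)\xi_j$ and $M\Delta_l^{(3-a)}$. This follows from Lemma 3 and (S.13), using a $1/2$-net with at most $5^{4s}$ points in the unit sphere of each span.

(b) We have $|\xi_j^{\rm T}v|\le C\Lambda|v|_2$ for $v$ in the span of any $4s$ vectors $MX_l$ with $l\ne j,k$. This is a chi-square tail bound.

(c) We have $|\xi_j^{\rm T}M\Delta_l^{(a)}|\le C\Lambda|\Delta_l^{(a)}|_2$ for $l\ne j,k$. Also, $|(\xi_k-\rho\xi_j)^{\rm T}M\Delta_l^{(a)}|\le C\Lambda|\Delta_l^{(a)}|_2$ for all $l\ne k$. These are conditional Gaussian bounds. The second includes $l=j$ because $\xi_k-\rho\xi_j$ is independent of all columns other than $k$.

(d) With $r=\operatorname{rank}(I-M)\le2D$, we have $\xi_j^{\rm T}(I-M)\xi_j=r+O(\Lambda\zeta)$ and $\xi_j^{\rm T}(I-M)\xi_k=\rho r+O(\Lambda\zeta)$. This follows from rotation invariance and Bernstein's inequality.

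*Analysis of Step 3.* Let $v=M_SX(b-b^*)/\delta$. By (S.11),
$$M_SG^{(a)}b/\delta=M_S\xi_j+v+M_SF^{(a)} .$$
Therefore
$$\mathcal Q(S,b)/\delta^2=\xi_j^{\rm T}M_S\xi_j+2\xi_j^{\rm T}v+|v|_2^2+(M_S\xi_j+v)^{\rm T}(F^{(1)}+F^{(2)})+F^{(1)\rm T}M_SF^{(2)}+Rx^2 .$$
By (d), the first term is $|\xi_j|_2^2-D+o(R)$. By (a) and (b),
$$|\xi_j^{\rm T}v|+|v^{\rm T}F^{(a)}|\lesssim\gamma(1+x)|v|_2,\qquad|F^{(1)\rm T}M_SF^{(2)}|\lesssim\gamma\zeta(1+x)^2 .$$
By (c) and (S.13), the terms with $l\ne j$ contribute $\lesssim\Lambda\zeta(1+x)$ to $\xi_j^{\rm T}M_SF^{(a)}$. The term with $l=j$ is
$$\xi_j^{\rm T}\Delta_j^{(a)}/\delta-\{(I-M_S)\xi_j\}^{\rm T}\Delta_j^{(a)}/\delta .$$
Its first part does not depend on $(S,b)$. Its second part has size $\lesssim\gamma\zeta$, by Lemma 3 and (d).

Hence, for a number $c_*$ that does not depend on $(S,b)$,
$$\big|\mathcal Q(S,b)/\delta^2-c_*-|v|_2^2-Rx^2\big|\le\tfrac12|v|_2^2+o(R)(1+x^2)$$
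uniformly in $(S,b)$. In particular, the minimum is attained. At $(S_*,b^*)$ we have $v=0$ and $x\le4$. The minimizer therefore satisfies
$$|v|_2^2\le CR,\qquad x\le C.\tag{S.14}$$

*Analysis of Step 4.* Attach subscripts $j$ and $k$ to the quantities $\delta$, $v$ and $F$ of the two regressions. For the final projection $M$ and $l\in\{j,k\}$,
$$MG^{(a)}\widehat b_l/\delta_l=M(\xi_l+v_l+F_l^{(a)}).$$
Put $\bar F_l=(F_l^{(1)}+F_l^{(2)})/2$. By (a), (b) and (S.14), expression (3.4) divided by $\delta_l\delta_m$ equals
$$t_{lm}=\xi_l^{\rm T}M\xi_m+\xi_m^{\rm T}M\bar F_l+\xi_l^{\rm T}M\bar F_m+O(R).$$
In the combination $t_{jk}-\rho(t_{jj}+t_{kk})/2$, the terms involving $\bar F$ add up to
$$(\xi_k-\rho\xi_j)^{\rm T}M\bar F_j+(\xi_j-\rho\xi_k)^{\rm T}M\bar F_k .$$
By (c), this has size $\lesssim\Lambda\zeta$, so it is $o(R)$. By (d), the rank of $I-M$ cancels in the remaining terms. The combination thus equals the contribution of $I_0$ to $\Psi_{jk}$, plus $O(R)$. Moreover, (a), (d) and a chi-square bound give $|t_{ll}-(N-r)|\lesssim\gamma\sqrt N$, with the same $r$ for $l=j$ and $l=k$.

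Sum over the four rotations, and put $a=B_{jj}/\delta_j^2$, $b=B_{kk}/\delta_k^2$ and $c=B_{jk}/(\delta_j\delta_k)$. Then
$$c-\tfrac\rho2(a+b)=\Psi_{jk}+O(R),\qquad|a-b|\lesssim\gamma\sqrt N,\qquad|a-n|+|b-n|\lesssim D+\gamma\sqrt N .$$
Since $\gamma^2\le2R\Lambda^{-1/2}$ and $|\Psi_{jk}|\le C\sqrt{nL}$, condition (S.1) holds. A union bound over the pairs completes the proof. ∎

### D. Proof of Corollary 1

Put $U=(\xi_j+\xi_k)/\{2(1+\rho)\}^{1/2}$ and $V=(\xi_j-\xi_k)/\{2(1-\rho)\}^{1/2}$. These are independent $N(0,I_n)$ vectors, and
$$\Psi_{jk}=(1-\rho^2)\sum_{i=1}^n(U_i^2-V_i^2)/2 .$$
The summands have a fixed law with mean zero, variance one and a finite exponential moment. The central limit theorem and the remainder bounds give the first conclusion.

For the second, the critical value is $O(\sqrt L)=o(n^{1/6})$. In this range, Cramér's moderate deviation theorem states that the tail of the standardized sum is $1+o(1)$ times the normal tail. With probability tending to one, $n^{1/2}\operatorname{Rem}$ is at most a deterministic $o(L^{-1/2})$. Such a shift changes the normal tail by a factor $1+o(1)$. Sum over the at most $p(p-1)/2$ null pairs. ∎

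### E. Proof of Theorem 3

Let $X_2,X_3,\varepsilon$ be independent $N(0,I_n)$ vectors, and put $\delta=(6/K)^{1/2}$. For $0\le\theta\le1$, define
$$V=\varepsilon+\theta X_2,\qquad X_1=(X_3+\delta V)/\sigma,\qquad\sigma^2=1+\delta^2(1+\theta^2).$$
Any further variables are independent standard normals with identity transformations. Averaging the test over them reduces the problem to $p=3$.

The precision matrix is $\operatorname{diag}(0,1,1)+cc^{\rm T}$, where $c=(\sigma/\delta,-\theta,-1/\delta)^{\rm T}$. Its largest eigenvalue is at most $6/\delta^2=K$, and $\rho_{12}=\theta/(1+\theta^2)^{1/2}$. Take $\theta=0$ for $\Sigma_0$, and $\theta=\rho/(1-\rho^2)^{1/2}\le\sqrt2\rho$ for $\Sigma_1$.

*Rank tests.* Put $t=4(\log n)^{1/2}$. Let $\mathcal N$ be the set of rows $i$ such that $|X_{i3}-X_{i'3}|\le2\delta t$ for some $i'\ne i$. Then $\mathbb E|\mathcal N|\le2n^2\delta t$.

Under either hypothesis, $|V|_\infty\le t$ with probability at least $1-2n^{-3}$. On this event, $X_1$ has the same ranks as the vector with entries $X_{i3}+\delta V_i\,\mathbb I(i\in\mathcal N)$. All ranks are then a fixed function of $(X_2,X_3,(V_i)_{i\in\mathcal N})$. The Kullback–Leibler divergence between the two laws of this object is $\theta^2\mathbb E|\mathcal N|/2$. By Pinsker's inequality, the two laws of the ranks are within total variation distance
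$$\theta n(\delta t/2)^{1/2}+4n^{-3}\le C\rho n(\log n/K)^{1/4}+4n^{-3}.\tag{S.15}$$

*General tests.* We reduce to rank tests by Ramsey's theorem, a device used for decision trees by Moran et al. (1985). Fix $\varphi$ and $\epsilon>0$. For an $n\times3$ matrix $m$ of positive integers, let $\bar\varphi(m)=\mathbb E\varphi(m+U)$, where $U$ has independent uniform entries on $(0,1)$.

A triple of $n$-element subsets of $\mathbb N$ can be arranged as the columns of $m$ in $(n!)^3$ ways, indexed by their ranks. Color the triple by the list of the corresponding values $\lfloor\bar\varphi(m)/\epsilon\rfloor$. There are finitely many colors. The product Ramsey theorem (Graham et al., 1990) gives, for every $J\ge n$, three $J$-element sets $\mathcal S_1,\mathcal S_2,\mathcal S_3\subset\mathbb N$ such that all triples of $n$-element subsets of $\mathcal S_1,\mathcal S_2,\mathcal S_3$ have the same color.

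Let $\mathcal S_l(0)<\dots<\mathcal S_l(J-1)$ list the elements of $\mathcal S_l$. Define
$$c_{il}=\lfloor J\Phi(X_{il})\rfloor,\qquad Z_{il}=\mathcal S_l(c_{il})+J\Phi(X_{il})-c_{il}.$$
This is a strictly increasing transformation of each variable. Let $J\to\infty$ with $n$ and $K$ fixed. The probability of a tie within a column of $(c_{il})$ tends to zero. Each of the two copula densities is approximated in $L^1$ by its averages over the cells of side $1/J$. So the fractional parts may be replaced by independent uniforms, at a total variation cost that tends to zero and does not depend on the sets $\mathcal S_l$.

It follows that, under both hypotheses, $\mathbb E\varphi(Z)$ is within $\epsilon+o(1)$ of the expectation of one and the same rank test. Modifying the transformations on sets of arbitrarily small probability makes them increasing homeomorphisms of $\mathbb R$, and we take $H$ to consist of their inverses. Apply (S.15), and let $J\to\infty$ and then $\epsilon\to0$. ∎
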